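# The Axioms for Evaluating Behavioral Models Leave the Loss Free Below Probability 1/5

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Eon, Greenwood, Leyton-Brown, and Wright propose five axioms for losses that evaluate behavioral models. They show that diagonal bounded Bregman divergences satisfy the axioms, and they state that every sufficiently regular loss satisfying them is a Bregman divergence. We show that the second statement is false, even up to a constant factor. On probabilities in $(0,1/5)$, *every* continuous coordinatewise discrepancy, including mean absolute error and squared Hellinger distance, is a limit of smooth losses that satisfy all five axioms exactly. With two actions, the constant $1/5$ is sharp. We also ask whether more regularity rescues the characterization. Analyticity does so with two actions, but with three or more it fails even for polynomials.

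## 1 Introduction

A researcher who compares models of human choice must pick a loss function, and different losses select different models. D'Eon et al. (2024) guide this choice with five axioms. Their positive result is that *diagonal bounded Bregman divergences*, such as squared L2 error, satisfy all five. Their Theorem 4.4 offers a partial converse: under a differentiability condition, only Bregman divergences can do so. The natural next step would be to narrow this class further. How much do the axioms really determine?

We find that they determine much less than this suggests. Three of the axioms say only that the loss vanishes when prediction and data agree and grows as they move apart. The force of the system comes from the other two, which require one formula to be aligned in expectation at *every* sample size. These are what exclude mean absolute error.

Our main result is that, below probability $1/5$, this requirement places no restriction on the shape of a coordinatewise loss, up to an arbitrarily small error. The construction solves infinitely many equations, one per sample size, while preserving the inequalities that the axioms demand. A matching obstruction shows that, with two actions, $1/5$ cannot be increased. For three actions, we also give a quartic counterexample to the characterization that can be checked by hand.

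*The elicitation view: means.* Savage (1971), Banerjee, Guo, and Wang (2005), and Abernethy and Frongillo (2012) show that regular losses eliciting a mean under all distributions have Bregman form. These results do not conflict with ours, because the axioms test a loss only on i.i.d. samples, whose laws do not form a convex set. The alignment axioms are relatives of conditions studied by Lambert, Pennock, and Shoham (2008) and Fissler and Ziegel (2019).

*The estimation view: multiple observations.* The closest earlier constructions exploit this nonconvexity. Casalaina-Martin et al. (2017) introduce multi-observation losses, and Frongillo, Kimpara, and Waggoner (2022) use unbiased estimators to obtain expected losses such as $\|f-p\|_4^4$. Their work already implies that propriety at a fixed sample size does not force Bregman form. However, these estimators need a minimum number of observations, change with the sample size, and can be negative, so they do not satisfy the five axioms.

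*The approximation view: Bernstein polynomials.* With two actions, expected losses are Bernstein polynomials. A continuous function that agrees with all its Bernstein polynomials on an interval is affine there (Bajšanski and Bojanić 1964). Propriety asks for agreement at just one point for each prediction, and our construction shows how much weaker this is.

## 2 Setup and Existing Results

Let $\Delta$ be the simplex of distributions on $d\ge2$ actions. We write $X_n$ for the empirical distribution of $n$ independent draws from $p\in\Delta$. We write $f\succ_p g$ if $f\ne g$ and each $f_a$ lies weakly between $g_a$ and $p_a$.

The axiom of *empirical distribution sufficiency* (EDS) says that a real-valued loss has the form $L(f,x)$, where $f\in\Delta$ is the prediction and the rational point $x\in\Delta$ is the empirical distribution. Given EDS, the other axioms read as follows.

- *Sample Pareto-alignment (SPA).* If $f\succ_x g$, then $L(f,x)<L(g,x)$.
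- *Distributional Pareto-alignment (DPA).* If $f\succ_p g$, then $\mathbb E_pL(f,X_n)<\mathbb E_pL(g,X_n)$ for all $n\ge1$.
- *Counterfactual Pareto-regularity (CPR).* If $x\succ_f x'$, then $L(f,x)<L(f,x')$.
- *Zero minimum (ZM).* $L(x,x)=0$.

The case $f=p$ of DPA is *distributional propriety* (DP). We call a loss **admissible** if it satisfies all five axioms. It is *smooth* if it extends to a $C^\infty$ function on $\Delta\times\Delta$, boundary included. It is *analytic* if it extends analytically to a neighborhood of this set.

A *Bregman loss* has the form $B(x)-B(f)-dB(f)^T(x-f)$, where $B$ is convex with subgradient $dB$. Such a loss is convex in $x$, and the difference between the losses of two predictions is affine in $x$.

Theorem 4.4 of d'Eon et al. would imply that every smooth admissible loss is Bregman. Its proof treats a mixture of i.i.d. laws as an i.i.d. law, which is invalid for $n\ge2$. Their proof that diagonal bounded Bregman divergences satisfy the axioms does not use this step.

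## 3 Free Intervals

We begin with the weakest sensible notion of a loss on one coordinate.

**Definition 3.1.** A *discrepancy* on an interval $J$ is a continuous function $\lambda:J^2\to\mathbb R$ that vanishes on the diagonal and is nondecreasing as either argument moves away from the other. A discrepancy $\ell$ on $[0,1]$ is *admissible* if the two-action loss $\ell(f_1,x_1)$ is admissible.

By SPA, CPR, and ZM, any continuous limit of admissible two-action losses is a discrepancy. We ask where the converse holds.

**Definition 3.2.** An open interval $J\subseteq(0,1)$ is *free* if, for every discrepancy $\lambda$ on $J$, compact $K\subset J$, and $\varepsilon>0$, some smooth admissible discrepancy $\ell$ satisfies $|\ell-\lambda|\le\varepsilon$ on $K^2$.

Only the approximation is restricted to $K$. The loss $\ell$ must satisfy the axioms for all predictions, datasets, true distributions, and sample sizes.

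**Theorem 3.3.** *The interval $(0,\alpha)$ is free if and only if $\alpha\le1/5$. More precisely:*

1. *The intervals $(0,\frac15)$, $(\frac15,\frac14)$, $(\frac14,\frac13)$, $(\frac13,\frac12)$, and their reflections about $\frac12$, are free.*
2. *If $\alpha>1/5$, the discrepancy $\max(x-f,0)$ on $(0,\alpha)$ is not a pointwise limit of two-action losses satisfying SPA, DP, and EDS, however irregular they are.*

The proof is in Appendix A. Propriety imposes one equation for each sample size $n$. We nearly solve these equations by placing large counterweights on datasets outside $K$. We then remove the remaining errors exactly, using tiny bumps at reduced fractions $k/n$ that smaller samples cannot see.

The threshold has a simple source. Samples of sizes one and two tie the loss at $x=1/2$ to the loss at $x=0$. For an action of probability $t$, a sample of size $2j$ has $x=0$ with probability $(1-t)^{2j}$, and $x=1/2$ with probability roughly $(4t(1-t))^j$. The second rate exceeds the first exactly when $t>1/5$.

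If $\ell_1,\dots,\ell_d$ are admissible discrepancies, then $\sum_a\ell_a(f_a,x_a)$ is admissible. Indeed, each action's count is binomial, and a Pareto improvement improves every coordinate that it changes. This gives the result for any number of actions.

**Corollary 3.4.** *Let $\lambda_a$ be a discrepancy on a free interval $J_a$ for each action $a$, and let $R=\{x\in\Delta:x_a\in J_a\text{ for all }a\}$. Then $\sum_a\lambda_a(f_a,x_a)$ is a limit of smooth admissible losses, uniformly on compact subsets of $R\times R$.*

For $d\ge6$, we can take $R$ to be all distributions with probabilities in $(0,1/5)$. For any $d$, these regions cover every distribution whose coordinates avoid the nine endpoints in Theorem 3.3.

It follows that the Bregman characterization has no constant-factor version.

**Corollary 3.5.** *For every $d\ge2$ and $C\ge1$, there is a smooth admissible loss $L$ such that no Bregman loss $D$ satisfies $D\le L\le CD$ on full-support predictions and datasets.*

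*Proof.* Choose a rational $f$ in one of the regions $R$ and an integer $M>2C$. Let $\eta>0$ be rational and small enough that $x=f+\eta(e_1-e_2)$ and $x'=f+M\eta(e_1-e_2)$ lie in $R$. Apply Corollary 3.4 with $\lambda_a(u,v)=\min(|u-v|/\eta,1)$. The target equals $2$ at both $(f,x)$ and $(f,x')$, so we obtain $L$ with $L(f,x')<2L(f,x)$. If $D$ existed, its convexity would give
$$L(f,x')\ge D(f,x')\ge MD(f,x)\ge \tfrac MC L(f,x)>2L(f,x).\qquad\square$$

## 4 Polynomial and Analytic Losses

Since the construction uses bump functions, one might hope that stronger regularity restores the characterization. With two actions, it does.

**Theorem 4.1.** *For $d=2$, every analytic loss satisfying DP, EDS, and ZM is Bregman.*

With more actions, the axioms remove a vanishing fraction of a polynomial's degrees of freedom.

**Theorem 4.2.** *Fix $d\ge3$. The polynomial functions of degree at most $k$ on $\Delta\times\Delta$ form a space of dimension $N_k=\binom{k+2d-2}{2d-2}$. The admissible ones form a convex cone of dimension $(1-O(1/k))N_k$. The Bregman ones lie in a subspace of dimension $O(\sqrt{N_k})$.*

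The proofs are in Appendices B and C. The first takes a Poisson limit at a corner of the domain. The second counts the linear conditions needed to perturb squared L2 error. Table 1 summarizes the results.

| Regularity | $d=2$ | $d\ge3$ |
|---|---|---|
| Smooth | No | No |
| Analytic | Yes | No |
| Polynomial | Yes | No |

Table 1: Must an admissible loss be Bregman?

## 5 Revisiting Existing Loss Functions

*Mean absolute error and other divergences.* Each of
$$|f-x|,\qquad(\sqrt f-\sqrt x)^2,\qquad (x-f)^2/f,\qquad f\log(f/x)-f+x$$
is a discrepancy on $(0,1)$. Corollary 3.4 therefore covers mean absolute error, squared Hellinger distance, Pearson's $\chi^2$, and reverse KL divergence.

Suppose that a study uses one of these to compare finitely many models and datasets, with all probabilities in $(0,1/5)$. Then one admissible loss reproduces all of its reported values to any desired precision, and all of its strict comparisons. We can use the same $\ell$ in every coordinate, so adding an axiom of invariance under relabeling actions does not change this.

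*Squared L2 error.* A simple modification of the recommended loss can behave as no Bregman loss does.

**Example 5.1.** Let $d=3$ and $h=f-x$, and define
$$L(f,x)=\|h\|_2^2+\tfrac12\left(f_1^2h_2h_3+f_2^2h_1h_3+f_3^2h_1h_2\right).$$
Appendix C verifies that $L$ is admissible. For $f=(1,0,0)$ and $g=(0,\frac12,\frac12)$,
$$L(f,x)-L(g,x)=\tfrac32-3x_1+\tfrac18x_1^2+\tfrac12x_2x_3.$$
Two laboratories observe the counts $(13,12,0)$ and $(13,0,12)$. Each finds a difference of $-0.0262$ and prefers $f$. On the pooled counts $(26,12,12)$, the difference is $+0.0026$, and $g$ wins.

The difference is therefore not affine in $x$. The reversal persists for nearby full-support predictions, and doubling the first two datasets gives all three the same size. Hence $L$ is not a Bregman loss plus a function of the data, even at the fixed sample size $50$.

## 6 Conclusions

Squared L2 error satisfies the five axioms, but they do not single out its Bregman form. Below probability $1/5$, they allow arbitrarily close approximations to every coordinatewise discrepancy. An axiomatic argument for Bregman losses needs a further premise.

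*Limitations and Future Work.* Our approximating losses may be very large outside the region of approximation, for example on datasets with zero counts, and we do not propose them for practical use. We prove sharpness of $1/5$ for two actions. With more actions, losses that are not sums over coordinates might enlarge the region. Describing all limits of admissible losses in that case remains open.

# Appendices

Appendix A proves Theorem 3.3. Appendix B proves Theorem 4.1. Appendix C proves Theorem 4.2 and verifies Example 5.1.

## A Proof of Theorem 3.3

In Appendices A and B, probabilities are scalars and $nX_n$ is binomial. Write
$$b_{n,k}(t)=\binom nkt^k(1-t)^{n-k},\qquad M_nV(t)=\sum_{k=0}^n b_{n,k}(t)V(t,k/n).$$
We also apply $M_n$ to functions of $x$ alone. With $\mathrm{kl}$ denoting binary relative entropy, we use the standard bounds
$$2(x-t)^2\le \mathrm{kl}(x,t)\le\frac{(x-t)^2}{t(1-t)},\qquad b_{n,k}(t)\ge\frac{e^{-n\,\mathrm{kl}(k/n,t)}}{n+1}.\tag{1}$$
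We also use Chernoff's bound $\Pr_t(X_n\ge x)\le e^{-n\,\mathrm{kl}(x,t)}$ for $x\ge t$, and its lower-tail analogue. On a compact subinterval of $(0,1)$, direct differentiation gives
$$|\partial_t^r(b_{n,k}^{\pm1})|\le C_rn^r\,b_{n,k}^{\pm1}.\tag{2}$$

For a sequence of functions $e=(e_n)$, let $\|e\|_s=\sup_{n,t}n^s|e_n(t)|$. We call $e$ *rapidly decreasing* if $\|e^{(r)}\|_s<\infty$ for all $s$ and all derivative orders $r\ge0$.

We first reduce admissibility to a first-order condition. The argument is the classical variation-diminishing property of the binomial family (Karlin 1968).

**Lemma A.1.** *Let $V$ be smooth on $[0,1]^2$, and let $\ell(f,x)=\int_x^fV(t,x)\,dt$. Then $\ell$ is an admissible discrepancy if*

1. *$(t-x)V(t,x)>0$ for $t\ne x$;*
2. *$M_nV=0$ for all $n\ge1$;*
3. *$(x-f)\partial_x\ell(f,x)>0$ for $x\ne f$.*

*Proof.* EDS and ZM are immediate. Conditions 1 and 3 give SPA and CPR.

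For DPA, fix $t\in(0,1)$. For $p\in(0,1)$ and $\rho=p/(1-p)$, the quantity $\mathbb E_pV(t,X_n)$ is a positive multiple of
$$\sum_k\binom nkV(t,k/n)\rho^{k-nt}.$$
By condition 1, this sum is strictly decreasing in $\rho$. By condition 2, it vanishes at $p=t$. Thus $\partial_t\mathbb E_p\ell(t,X_n)$ has the sign of $t-p$. For $p\in\{0,1\}$, the same follows directly from condition 1. $\square$

The next lemma corrects errors at all sample sizes simultaneously.

**Lemma A.2 (Exact correction).** *For each compact interval $I\subset(0,\frac12)$, there are constants $s_0,C$ with the following property. If $(e_n)$ is a rapidly decreasing sequence of smooth functions vanishing outside $I$, then some smooth $H$ on $[0,1]^2$ satisfies*
$$H(t,t)=0,\qquad M_nH=e_n\ \ (n\ge1),\qquad|\partial_xH|\le C\|e\|_{s_0}.$$

*Proof.* We work with $t\in I$, and all constants may depend on $I$.

**Bumps.** Let $\sigma=\frac12-\max I$. Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(-\sigma,\sigma)$ with $\beta(0)=1$. Put $\beta_{n,k}(x)=\beta(2n^2(x-k/n))$. Throughout this proof, $k$ and $k'$ range over the integers in $[1,n]$ coprime to $n$.

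Let $\delta_n=2\sqrt{(\log n)/n}$, and let $n_0\ge3$ be sufficiently large. In particular, we require $n^{-2}<\delta_n<\sigma/4$ for $n\ge n_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1,4]$ and equal to $1$ on $[2,3]$. For $n\ge n_0$, define
$$\theta_{n,k}(t)=\frac{\chi((k/n-t)/\delta_n)}{\sum_{k'}\chi((k'/n-t)/\delta_n)}.$$

The denominator is at least $1$. To see this, let $\omega$ be the number of distinct prime factors of $n$. By inclusion–exclusion, an interval of length $n\delta_n\ge\sqrt n$ contains at least $2^{-\omega}\sqrt n-2^\omega$ integers coprime to $n$. This is positive for large $n$, because $2^\omega=n^{o(1)}$.

For $n<n_0$, put $\theta_{n,k}=1$ when $k=\max(1,n-1)$, and $\theta_{n,k}=0$ otherwise. For every $n$, define
$$g_n(t,x)=\sum_k\frac{\theta_{n,k}(t)}{b_{n,k}(t)}\beta_{n,k}(x),\qquad T_{mn}=M_mg_n.$$
All contributing bumps lie strictly to the right of $t$, so $g_n(t,t)=0$. For $n\ge n_0$, contributing indices satisfy $k/n-t\in[\delta_n,4\delta_n]$. By (1), the corresponding values $1/b_{n,k}(t)$ are bounded by a polynomial in $n$. By (2), each fixed partial derivative of $g_n$ is also bounded by a polynomial in $n$.

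**Interactions between sample sizes.** If $m<2n$, a fraction $l/m\ne k/n$ is more than $1/(2n^2)$ from $k/n$. Since $k/n$ is reduced, it can equal $l/m$ only if $m=n$. Therefore
$$T_{nn}=1,\qquad T_{mn}=0\quad(m<2n,\ m\ne n).$$

Now let $m\ge2n$ and $n\ge n_0$. For a contributing index $k$, put $D=\mathrm{kl}(k/n,t)\ge8(\log n)/n$. On the support of $\beta_{n,k}$, we have $\mathrm{kl}(x,t)\ge D-O(n^{-2})\ge3D/4$. Chernoff's bound and (1) give
$$\frac{M_m\beta_{n,k}(t)}{b_{n,k}(t)}\le(n+1)e^{nD-3mD/4}\le(n+1)n^{-2m/n}\le n^{-m/n}=:\tau_{mn}.$$
For $n<n_0$, the bump lies to the right of $t+\sigma/2$, so the same ratio is at most $\tau_{mn}:=Ce^{-m\sigma^2/2}$. Using (2) and Leibniz's rule, we obtain
$$|T_{mn}|\le\tau_{mn},\qquad|T_{mn}^{(r)}|\le C_rm^{C_r}\tau_{mn}\qquad(m\ge2n).\tag{3}$$

For every $s\ge0$, we claim that
$$\sum_{n\le m/2}(m/n)^s\tau_{mn}\longrightarrow0\quad\text{as }m\to\infty.\tag{4}$$
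The terms with $n<n_0$ decay exponentially. Those with $n_0\le n\le\sqrt m$ total at most $m^{s+1}2^{-\sqrt m}$. For the rest, put $j=m/n\ge2$. Then $j^sn^{-j}\le n^{-2}j^s2^{2-j}\le C_sn^{-2}$, so their sum is $O(m^{-1/2})$.

**Solving the system.** Define $u_m$ recursively by
$$u_m=e_m-\sum_{n\le m/2}T_{mn}u_n.$$
Fix $s$. Beyond some index $m_s$, the sum in (4) is at most $1/2$. The first $m_s$ terms satisfy $m^s|u_m|\le C_s\|e\|_s$ for some $C_s\ge2$ independent of $e$. Induction extends this bound to all $m$, because $1+C_s/2\le C_s$. Hence
$$\|u\|_s\le C_s\|e\|_s.\tag{5}$$

The derivatives $u_m^{(r)}$ satisfy the same recursion, with $e_m$ replaced by
$$e_m^{(r)}-\sum_{i<r}\binom ri\sum_{n\le m/2}T_{mn}^{(r-i)}u_n^{(i)}.$$
Suppose that all norms of $u^{(i)}$ are finite for $i<r$. Then all norms of this sequence are finite, by (3) and by (4) with a larger exponent. Induction on $r$ shows that $u$ is rapidly decreasing.

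Consequently, $H=\sum_nu_n(t)g_n(t,x)$ converges uniformly with all its derivatives. Each $e_n$ vanishes to infinite order at the endpoints of $I$, so each $u_n$ and $H$ do too. Extending $H$ by zero therefore preserves smoothness. The recursion gives $M_mH=e_m$. Finally, choose $s_0$ with $|\partial_xg_n|\le Cn^{s_0-2}$, and apply (5). $\square$

To use this lemma, we must first make the errors small. This is where $1/5$ enters. Let $E_s$ be the Banach space of real sequences with $n^se_n\to0$, normed by $\sup_nn^s|e_n|$.

**Lemma A.3 (Counterweights).** *Let $J$ be $(0,\frac15)$ or $(\frac1{m+1},\frac1m)$ with $m\in\{2,3,4\}$. Let $I\subset J$ be a compact interval with $t$ in its interior. Let $\mathcal C$ be the cone of smooth functions on $[0,1]$ that vanish on $I$, are nonnegative to its left, and are nonpositive to its right. For every $s\ge0$, the sequences $(M_n\varphi(t))_{n\ge1}$ with $\varphi\in\mathcal C$ are dense in $E_s$.*

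*Proof.* These sequences decay exponentially, so they lie in $E_s$. Suppose that they are not dense. By the Hahn–Banach theorem, there is a nonzero sequence $c$ with $\sum_n|c_n|n^{-s}<\infty$ such that $\sum_nc_nM_n\varphi(t)\ge0$ for all $\varphi\in\mathcal C$.

Let $\varphi$ be a bump of the permitted sign, shrinking to a rational $r\in[0,1]\setminus I$. Since $\sum_n|c_n|\Pr_t(X_n\notin I)<\infty$, dominated convergence gives
$$(t-r)\nu(r)\ge0,\qquad\text{where }\nu(r)=\sum_nc_n\Pr\nolimits_t(X_n=r).\tag{6}$$

**The sequence $c$ has finite support.** Put $q=1-t>t$ and $\gamma_n=enq^{n-1}$. For large $n$, the points $1/n$ and $1-1/n$ lie on opposite sides of $I$. Only sample sizes divisible by $n$ can produce them. At either point $r$, the bound $\binom{jn}j\le(en)^j$ gives
$$\frac{\Pr_t(X_{jn}=r)}{\Pr_t(X_n=r)}\le e\gamma_n^{j-1}.$$
Applying (6) at both points yields $|c_n|\le e\sum_{j\ge2}\gamma_n^{j-1}|c_{jn}|$.

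Since $\gamma_n\to0$, there is an $n_1$ such that $e\sum_{j\ge2}j^s\gamma_n^{j-1}\le1/2$ for all $n\ge n_1$. The finite number $\sup_{n\ge n_1}|c_n|n^{-s}$ is then at most half of itself, so it is zero.

Let $N$ be the largest index with $c_N\ne0$. At any fraction with reduced denominator $N$, the value of $\nu$ is nonzero and has the sign of $c_N$.

**The case $J=(\frac1{m+1},\frac1m)$.** If $N>m$, then $1/N$ and $1-1/N$ lie on opposite sides of $I$, contradicting (6). If $N\le m$, no fraction with denominator at most $N$ lies in $J$. Thus all terms on the left of
$$\sum_r(t-r)\nu(r)=\sum_nc_n\mathbb E_t(t-X_n)=0$$
are nonnegative. The term at $r=1/N$ is nonzero, a contradiction.

**The case $J=(0,\frac15)$.** Put $\rho=t/q<1/4$ and $a_n=c_nq^n$, and define
$$\kappa_{1,j}=\rho^{j-1},\qquad\kappa_{n,j}=\frac1n\binom{jn}j\rho^{(j-1)(n-1)}\quad(n\ge2).$$
Note that $\kappa_{n,1}=1$. Applying (6) at $0$, at $1$, and at $1-1/n$ for $n\ge2$ gives
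$$\sum_ma_m\ge0,\qquad A_n:=\sum_{j\ge1}\kappa_{n,j}a_{jn}\le0\quad(n\ge1).$$

Define weights recursively by $\sum_{n\mid m}\kappa_{n,m/n}v_n=1$ for all $m\ge1$. Then $\sum_nv_nA_n=\sum_ma_m\ge0$. If all weights are positive, every $A_n$ must vanish, contradicting $A_N=a_N\ne0$.

It remains to prove $0<v_m\le1$, which we do by induction. We have $v_1=1$ and $v_2=1-\rho$. For $m\ge3$, the proper divisors of $m$ make the following nonnegative contributions to $1-v_m$.

- The divisor $1$ contributes $\rho^{m-1}\le4^{1-m}$.
- If $m=2j$, the divisor $2$ contributes $\frac12\binom{2j}j\rho^{j-1}(1-\rho)\le\frac32\binom{2j}j4^{-j}$. This is at most $9/16$ for $j=2$, and at most $15/32$ for $j\ge3$.
- For $n\ge3$, we have
$$\frac{\kappa_{n,j+1}}{\kappa_{n,j}}=n\rho^{n-1}\prod_{i=1}^{n-1}\frac{jn+i}{j(n-1)+i}\le en4^{1-n}<1.$$
These divisors therefore contribute at most $\sum_{n\ge3}\kappa_{n,2}\le\sum_{n\ge3}(2n-1)4^{1-n}=17/36$ in total.

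Thus $1-v_3\le\frac1{16}$ and $1-v_4\le\frac1{64}+\frac9{16}$. For $m\ge5$, we have $1-v_m\le\frac1{256}+\frac{15}{32}+\frac{17}{36}<0.95$. All weights are positive. $\square$

**Proof of Theorem 3.3, part 1.** Reflection exchanges the two actions, so it suffices to treat the intervals $J$ of Lemma A.3. Fix $\lambda$, $K$, and $\varepsilon$, enlarging $K$ to an interval if necessary. Choose compact intervals $K\subset K_1\subset K_2\subset I\subset J$, each in the interior of the next. Take $s_0$ and $C$ from Lemma A.2, and put $\zeta=\varepsilon/(4C)$.

**Smoothing the target.** Let $\pi:\mathbb R\to K$ be the nearest-point projection. Set $\lambda_+(f,x)=\lambda(\pi f,\pi x)$ for $f\le x$, and $\lambda_+(f,x)=0$ otherwise. This function is uniformly continuous, nonincreasing in $f$, and nondecreasing in $x$. It depends only on $(\pi f,\pi x)$.

Convolve $\lambda_+(f+2\eta,x-2\eta)$ with a smooth probability density supported in $[-\eta,\eta]^2$. The result has the same monotonicity and vanishes when $x-f\le2\eta$. Treat the half $f\ge x$ symmetrically, and add the two results.

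For small $\eta$, this gives a smooth discrepancy $\tilde\lambda$ on $[0,1]$ within $\varepsilon/2$ of $\lambda$ on $K^2$. Its derivative $U(t,x)=\partial_t\tilde\lambda(t,x)$ satisfies $(t-x)U\ge0$. Moreover, $U$ vanishes near the diagonal and whenever $t\notin K_1$.

**Adding counterweights.** For $\varphi\in\mathcal C$, the sequence $M_n(U+\varphi)(t)$ decays exponentially, uniformly over $t\in K_2$. It is therefore a continuous function from $K_2$ to $E_{s_0}$. By Lemma A.3, each point of $K_1$ has an open neighborhood inside $K_2$ on which some $\varphi\in\mathcal C$ makes its norm less than $\zeta$. On $[0,1]\setminus K_1$, the choice $\varphi=0$ makes the sequence zero.

Take a smooth partition of unity $(\psi_i)$ subordinate to a finite subcover, and put $F(t,x)=\sum_i\psi_i(t)\varphi_i(x)$. Then
$$(t-x)F\ge0,\qquad\sup_{n,t}n^{s_0}|M_n(U+F)(t)|\le\zeta,$$
and $F(t,x)=0$ unless $t\in K_2$ and $x\notin I$.

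**Correcting exactly.** The smooth function $U+F$ vanishes near the diagonal and for $t\notin I$. By Chernoff's bound and (2), the sequence $e_n=-M_n(U+F)$ is rapidly decreasing. Lemma A.2 provides $H$ with $M_nH=e_n$ and $|\partial_xH|\le\varepsilon/4$.

Put $Q(t,x)=\frac\varepsilon2(t-x)+H(t,x)$. Then $Q(t,t)=0$ and $-\frac{3\varepsilon}4\le\partial_xQ\le-\frac\varepsilon4$, so $(t-x)Q>0$ off the diagonal. The integral $\int_x^fQ\,dt$ lies in $[0,\varepsilon/2]$. Its $x$-derivative is $\int_x^f\partial_xQ\,dt$, which has the strict sign of $x-f$.

**Restoring CPR.** Let $\Phi(f,x)=\int_x^fF(t,x)\,dt$, so that $|\partial_x\Phi|\le\sup|\partial_xF|$. This derivative vanishes unless $x\notin\operatorname{int}I$ and the segment between $f$ and $x$ meets $K_2$. In that event, the segment contains one of the two components of $(\operatorname{int}I)\setminus K_2$.

Choose a smooth $w\ge0$ supported in these components, with integral at least $\sup|\partial_xF|$ over each. The Bregman loss $W(f,x)=\int_x^fw(t)(t-x)\,dt$ has $\partial_xW=\int_f^xw$. Hence $(x-f)\partial_x(\Phi+W)\ge0$ everywhere. Both $\Phi$ and $W$ vanish on $K^2$.

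Finally, let $V=U+F+Q+w(t)(t-x)$. Since $M_n$ annihilates $t-x$, we have $M_nV=0$. The sign conditions of Lemma A.1 hold weakly for $U$ and for $F+w(t)(t-x)$, and strictly for $Q$. Thus
$$\ell=\tilde\lambda+\Phi+W+\int_x^fQ\,dt$$
is smooth and admissible, and it is within $\varepsilon$ of $\lambda$ on $K^2$. $\square$

**Proof of Theorem 3.3, part 2.** We may assume that $\alpha\le1/2$. Fix an irrational $t\in(1/5,\alpha)$, and let $\rho=t/(1-t)\in(1/4,1)$. Choose $n=2j$ large enough that $(t,\alpha)$ contains a multiple of $1/n$ and
$$\binom{2j}j\rho^j\,\frac{1-\rho}{2\rho}>1.$$
This is possible because $4\rho>1$. Next choose $t'>t$, with odds $\rho'=t'/(1-t')$, so close to $t$ that $[t,t']$ contains no multiple of $1/n$ and
$$\binom{2j}j\rho^j\,\frac{1-\rho'^2/\rho}{2\rho'}>1.\tag{7}$$

Let $\ell$ satisfy SPA, DP, and EDS, and put $G(x)=\ell(t',x)-\ell(t,x)$. By SPA, $G$ is positive to the left of $t$ and negative to the right of $t'$. Applying DP to one draw from $t$ and to two draws from $t'$ gives
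$$G(0)+\rho G(1)>0,\qquad G(0)+2\rho'G(\tfrac12)+\rho'^2G(1)<0.$$
Eliminating $G(1)$ and using (7), we obtain $G(0)+\binom{2j}j\rho^jG(\frac12)<0$.

Applying DP to $n$ draws from $t$ gives $\sum_k\binom nk\rho^kG(k/n)>0$. The terms $k=0$ and $k=j$ have negative sum, and every other term with $k/n\ge\alpha$ is negative. Therefore
$$\sum_{0<k/n<\alpha}\binom nk\rho^k\bigl(\ell(t',k/n)-\ell(t,k/n)\bigr)>0.$$
This finite sum involves only arguments in $(0,\alpha)$, so it is nonnegative for any pointwise limit there. For $\max(x-f,0)$, all its terms are nonpositive and at least one is negative. $\square$

## B Proof of Theorem 4.1

Write the loss as $\ell(t,x)$, and let $V=\partial_t\ell$. DP gives $M_nV=0$ on $(0,1)$, and hence on $[0,1]$. Put $w(t)=V(t,0)-V(t,1)$. The equation for $n=1$ says that $V(t,0)=tw(t)$. Thus the analytic function
$$R(t,x)=V(t,x)-w(t)(t-x)$$
satisfies $R(t,0)=0$ and $M_nR=0$ for all $n$.

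Suppose that $R\not\equiv0$. Its lowest nonzero homogeneous Taylor term at the origin has the form
$$R_k(t,x)=\sum_{i=1}^ja_it^{k-i}x^i,\qquad a_j\ne0,$$
and $|R-R_k|\le C(t+x)^{k+1}$ on $[0,1]^2$.

Fix $\mu>0$. Every moment of a binomial variable with parameters $(n,\mu/n)$ converges to the corresponding moment of a Poisson variable $Z$ with mean $\mu$. Hence
$$0=\lim_{n\to\infty}n^kM_nR(\mu/n)=\sum_{i=1}^ja_i\mu^{k-i}\,\mathbb EZ^i.$$
For each $i\ge1$, we have $\mathbb EZ^i=\mu+O(\mu^2)$ as $\mu\to0$. The right side therefore has the nonzero lowest-order term $a_j\mu^{k-j+1}$, a contradiction.

So $R\equiv0$, and ZM gives
$$\ell(f,x)=\int_x^fw(t)(t-x)\,dt=B(x)-B(f)-B'(f)(x-f),$$
where $B''=w$. DP with $n=1$ says that $B(p)-B(f)-B'(f)(p-f)>0$ for $p\ne f$. Thus $B$ is strictly convex. $\square$

## C Proof of Theorem 4.2 and Verification of Example 5.1

Let $P(f,x)$ be a polynomial of degree at most $k$, written in fixed affine coordinates on $\Delta\times\Delta$. The multinomial factorial moment with multi-index $\gamma$ is $n(n-1)\cdots(n-|\gamma|+1)p^\gamma$. Expanding powers in falling factorials therefore gives
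$$\mathbb E_pP(f,X_n)=\tilde P(f,p,1/n)\qquad(n\ge1).$$
Here $\tilde P(f,x,z)$ is a polynomial of degree at most $k$ in $(f,x)$ and at most $k$ in $z$. It depends linearly on $P$, and $\tilde P(f,x,0)=P(f,x)$.

For $i\ne j$, let $D_{ij}$ and $D'_{ij}$ denote differentiation in the direction $e_i-e_j$ with respect to $f$ and $x$, respectively. Put $h=f-x$ and $s_{ij}=|h_i|+|h_j|$.

**Lemma C.1.** *Suppose that $P(x,x)=0$, and that $|D_{ij}\tilde P|\le Cs_{ij}$ and $|D'_{ij}P|\le Cs_{ij}$ on $\Delta\times\Delta\times[0,1]$ for all $i\ne j$. Then $\|h\|_2^2+\varepsilon P$ is admissible whenever $|\varepsilon|C<2$.*

*Proof.* EDS and ZM are immediate. If $f\succ_xg$, then $g-f$ is a positive combination of directions $e_i-e_j$ with $g_i>f_i\ge x_i$ and $g_j<f_j\le x_j$. On the open segment from $f$ to $g$, each of these directions satisfies
$$D_{ij}\bigl(\|h\|_2^2+\varepsilon\tilde P\bigr)\ge(2-|\varepsilon|C)s_{ij}>0.$$
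Taking $z=0$ gives SPA. Taking $x=p$ and $z=1/n$ gives DPA, because $\mathbb E_p\|f-X_n\|_2^2-\|f-p\|_2^2$ does not depend on $f$. The same argument with $D'_{ij}$ gives CPR. $\square$

**Proof of Theorem 4.2.** Since $d\ge3$, the functions $h_i,h_j$ can be completed to affine coordinates on the affine hull of $\Delta\times\Delta$. Their common zero set $Z_{ij}$ has dimension $2d-4$. Impose the linear conditions
$$P(x,x)=0,\qquad D'_{ij}P=0\text{ on }Z_{ij},\qquad D_{ij}\tilde P=0\text{ on }Z_{ij}\times\mathbb R$$
for all $i\ne j$. Each asks a polynomial of degree $O(k)$ in at most $2d-3$ variables to vanish. Together, they define a subspace of codimension $O(k^{2d-3})=O(N_k/k)$.

For $P$ in this subspace, both $D_{ij}\tilde P$ and $D'_{ij}P$ lie in the ideal generated by $h_i$ and $h_j$. By compactness, Lemma C.1 applies for some $C$. Hence the span of the admissible polynomials contains the whole subspace. They form a convex cone because the axioms are preserved by positive linear combinations.

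For a polynomial Bregman loss, $L(f,x)-L(f_0,x)$ is affine in $x$, where $f_0$ is any fixed interior prediction. Thus $L=q_0(x)+\sum_ax_aq_a(f)$ for polynomials $q_0,\dots,q_d$ on $\Delta$ of degree at most $k$. These functions span a space of dimension $O(k^{d-1})=O(\sqrt{N_k})$. $\square$

**Verification of Example 5.1.** Let $P=f_1^2h_2h_3+f_2^2h_1h_3+f_3^2h_1h_2$. Distinct coordinates of $X_n$ have covariance $-p_ip_j/n$, so $\tilde P$ is obtained by replacing each $h_ih_j$ with $h_ih_j-zx_ix_j$. Put
$$S=(f_2^2-f_1^2)h_3+f_3^2(h_2-h_1).$$
Direct differentiation gives
$$D'_{12}P=-S,\qquad D_{12}\tilde P=S+2(f_1h_2-f_2h_1)(h_3+zx_3).$$

Since $|h_3|\le s_{12}$ and $|f_2^2-f_1^2|+f_3^2\le1$, we have $|S|\le s_{12}$. Also, $|f_1h_2-f_2h_1|\le s_{12}$ and $|h_3+zx_3|=|f_3-(1-z)x_3|\le1$. The other pairs follow by symmetry. Lemma C.1 therefore applies with $C=3$ and $\varepsilon=1/2$. $\square$
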